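# Online Graph Prediction with a Classifier at Every Node

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A learner is given a connected undirected graph $G=(V,E)$ with $n\ge2$ nodes and positive edge weights $w$, and a class $H$ of (possibly partial) functions from instances to labels. Every node $i$ carries an unknown $h_i\in H$. At each time $t$, an arbitrary node $i_t$ and an instance $x_t$ in the domain of $h_{i_t}$ are presented. The learner predicts a label and then sees $h_{i_t}(x_t)$. An edge $(i,j)$ is a *$\phi$-edge* if $h_i\ne h_j$, and the *cutsize* $\Phi(h)$ is the total weight of the $\phi$-edges. Let $M_H(K)$ be the best mistake bound of a deterministic learner that has unlimited time and knows that $\Phi(h)\le K$.

When $H$ consists of the constants $\pm1$, this is ordinary graph prediction, and we write $M(K)$ for $M_H(K)$. Algorithms for this case use Laplacian kernels [15] or linearize a spanning tree into a *spine* [12]. Cesa-Bianchi, Gentile and Vitale [5] draw the tree uniformly at random and get $\mathcal O(\Phi_R\ln n)$ expected mistakes, where $\Phi_R$ is the resistance-weighted cutsize. In terms of $\Phi_R$ this is optimal up to logarithmic factors [7]. On unweighted trees, $M(K)$ can be attained up to a constant factor [6, 13].

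The paper [5] closes with the problem of nodes that carry *linear* functions. Here $h_i(x)=\operatorname{sgn}\langle u_i,x\rangle$ with $\|u_i\|\le1$, defined when $\|x\|\le1$ and $|\langle u_i,x\rangle|\ge\gamma$. A single such function costs the Perceptron at most $d=\lfloor1/\gamma^2\rfloor$ mistakes. Kernel methods for related multitask models appear in [4, 14]. Placing a Perceptron on each interval of a spine, in the manner of the specialists of [16], gives $\mathcal O((1+\Phi_R)(d+\ln n))$. For constant $d$, this bound can be too large by a factor $\ln n$ even on a star.

We solve the problem for every graph and every class, up to a constant factor and a single additive $\ln n$. Let $k(K)$ be the largest number of parts in a partition of $V$ whose crossing edges weigh at most $K$.

**Theorem 1** *Let $A$ be a deterministic algorithm that learns any single function of $H$ with at most $d\ge1$ mistakes. There is an algorithm that, given $G$, $A$ and $d$, makes*
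$$\mathcal O\big(d\,k(K)+M(K)+\ln n\big)$$
*mistakes, where $K=\Phi(h)$ is unknown to it. It uses randomness only in preprocessing, and with probability at least $1-2^{-n}$ the bound holds for all $h$ and all sequences. Preprocessing and each prediction take time polynomial in $n$ and $\ln d$.*

*Conversely, if $d$ is the optimal mistake bound for $H$, then $M_H(K)\ge\max\{d\,k(K),M(K)\}$.*

All implied constants are universal. Arithmetic operations, random draws and calls to $A$ count as unit steps. For linear functions with margin $\gamma\le1$ in dimension at least $1/\gamma^2$, we obtain
$$M_H(K)+\ln n=\Theta\big(k(K)/\gamma^2+M(K)+\ln n\big)$$
on every graph. So the cost of learning the functions and the cost of locating the cut add. For the multitask Perceptron they multiply, whatever graph kernel is used (Section 6).

The difficulty is that a label does not tell the learner which nodes share a function. We therefore predict through random partitions of the nodes. They come from percolation where few $\phi$-edges are present, and from random trees, not necessarily subgraphs of $G$, elsewhere.

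## 2 Prediction on a spine

Fix $\beta>0$. In *percolation*, each edge $e\in E$ is open independently with probability $1-e^{-\beta w_e}$. Let $R$ be a smallest set such that each node is joined to $R$ by open edges with probability at least $0.99$. Put $\rho(\beta)=|R|$, which is nonincreasing in $\beta$. The algorithm never needs to know $R$.

Next, split $V$ repeatedly, as long as some part induces a subgraph with a cut of weight less than $d/\beta$. Let $\kappa(\beta)$ be the final number of parts. For $K>0$,
$$\beta\ge d\,k(K)/K\quad\Longrightarrow\quad\kappa(\beta)\le k(K),\tag{1}$$
since otherwise the first $k(K)$ splits give $k(K)+1$ parts with crossing weight below $K$.

**Theorem 2** *For every $\beta>0$ there is an algorithm, with running time and success probability as in Theorem 1, that makes $\mathcal O\big(\beta\Phi(h)+\rho(\beta)+d\,\kappa(\beta)+\ln n\big)$ mistakes.*

The proof occupies Sections 2–5. Give each edge the *capacity* $c_e=\beta w_e/d$, and link the $\kappa(\beta)$ parts in a path by new edges of capacity 1. The new edges are never open. Every cut now has capacity at least 1.

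Write $c(\partial S)$ for the capacity leaving $S$. For any assignment $g$ of values to nodes, write $c(g)$ for the capacity of its $\phi$-edges. Then
$$d\,c(h)\le\beta\Phi(h)+d(\kappa(\beta)-1).\tag{2}$$

In a graph whose cuts have capacity at least 1, the Nash-Williams–Tutte theorem gives a distribution on spanning trees that uses each $e$ with probability at most $2c_e$. One with polynomial support can be computed in polynomial time [9]. We call the depth-first orders of these trees the *spines* of the graph. The tree paths between consecutive nodes of a depth-first order use each tree edge at most twice. Hence, for every $g$,
$$\mathbb E[\text{number of changes of }g\text{ along a spine}]\le4c(g).\tag{3}$$

Our algorithm combines a *pool* of $N$ predictors by the specialists method [3]. Each predictor has a domain $W\subseteq V$ and receives exactly the rounds with $i_t\in W$.

**Lemma 1** *There is a combined algorithm such that, if a predictor makes $m$ mistakes, the combination makes at most $3(m+\ln N)$ mistakes on its domain.*

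**Proof:** Start with unit weights, and take a weighted plurality vote of the predictors whose domain contains $i_t$. When the vote is wrong, multiply the weights of the correct voters by $3/2$ and those of the wrong voters by $1/2$. The correct voters held at most half the voting weight, so the total weight never exceeds $N$. After $T$ wrong votes in its domain, the given predictor has weight at least $(3/2)^T3^{-m}$. □

Suppose $d>\ln n$, and put a copy of $A$ on every interval of every spine. By (3), some spine splits into at most $1+4c(h)$ intervals on which $h$ is constant. Each costs $\mathcal O(d)$ mistakes by Lemma 1, so (2) gives Theorem 2.

From now on $d\le\ln n$. Set
$$B=\lceil(\ln n)/d\rceil,\qquad L=dB\in[\ln n,\,2\ln n].$$
We will build a polynomial pool in which $\mathcal O\big(1+(d\,c(h)+|R|)/L\big)$ predictors cover $V$ and make $\mathcal O(L)$ mistakes each.

## 3 Prediction on a random partition

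An *advised predictor* on $W$ draws a random seed and is then deterministic. It changes state only after a mistake, when it receives the true label and one of four advice symbols. The symbol *skip* leaves the state unchanged.

We call it *$b$-good* for $h$ if there are an event $\mathcal G$, a random set $Z\subseteq W$ and a random number $m$, all determined by the seed, such that:

- $\Pr(\mathcal G)\ge e^{-b}$ and $\mathbb E[m\mid\mathcal G]\le b$;
- $\Pr(v\in Z\mid\mathcal G)\le1/32$ for every $v\in W$;
- for every seed in $\mathcal G$ and every sequence labelled by $h$, some advice that skips on $Z$ gives at most $m$ mistakes outside $Z$.

We require $\mathcal G,Z,m$ to depend on $h$ only through the partition of $V$ into sets of equal value. The next lemma removes the advice by simulating all of it, an idea used in [2].

**Lemma 2** *Given $b_0$, an advised predictor can be turned into an ordinary one with time overhead $e^{\mathcal O(b_0)}n^{\mathcal O(1)}$. Except with probability $e^{-Cn^2}$, for any chosen constant $C$, it makes at most $65b$ mistakes whenever the advised predictor is $b$-good for an integer $1\le b\le b_0$.*

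**Proof:** Replace $\mathcal G$ by $\mathcal G\cap\{m\le2b\}$. Now $\Pr(\mathcal G)\ge e^{-b}/2$ and $\Pr(v\in Z\mid\mathcal G)\le1/16$. Draw $s=\mathcal O(e^{b_0}n^2)$ seeds. Apply Chernoff bounds for every node and each of the at most $n^n$ partitions, taking the least valid $b$ for each partition. With the stated probability, at least $se^{-b}/4$ seeds lie in $\mathcal G$, and each node belongs to $Z$ for at most $1/8$ of them.

Start one copy of weight 1 per seed, and predict by weighted plurality. When the vote is wrong, replace each wrong copy by four copies, one per symbol, each with $1/16$ of its weight. The total weight is multiplied by at most $5/8$.

After $T$ wrong votes, each seed in $\mathcal G$ has a copy of weight at least $16^{-2b-z}$, where $z$ counts the wrong votes at nodes of its set $Z$. The average of $z$ is at most $T/8$. By convexity,
$$\tfrac14e^{-b}\,16^{-2b-T/8}\le(5/8)^T,$$
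so $T\le65b$. Stopping all updates after $65b_0+1$ wrong votes bounds the number of copies. □

Given a linear order on $W$, a *run* is a maximal interval on which $h$ is constant.

**Lemma 3** *Let the seed specify a partition of $W$ into blocks, and fix an order on $W$. There is an advised predictor with the following property. Suppose that $h$ has $r$ runs, that $h$ is constant on each block, and that $q$ blocks meet $W\setminus Z$. Then some advice that skips on $Z$ gives at most $q+dr$ mistakes outside $Z$.*

**Proof:** A block may have an *anchor* node, which points to a copy of $A$. In a block with an anchor, predict with that copy and update it on mistakes. In a block without one, predict arbitrarily, and on a mistake make the current node its anchor. The advice says whether it shares the copy of the nearest anchor on its left, shares that of the nearest anchor on its right, or starts a new copy.

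If the current run already contains an anchor, it contains one of these two neighbours. So the advice can keep a single copy per run, and each copy sees examples of a single function. There are at most $q$ anchors, and each copy errs at most $d$ times. □

**Lemma 4** *For a set $F$ of edges, percolation closes all of $F$ with probability at least $e^{-d\,c(F)}$. Given this event, there are random sets $Z$ and $R'\supseteq R$ such that $\Pr(v\in Z)\le0.01$ for each $v$, $\mathbb E|R'\setminus R|\le2d\,c(F)$, and every node outside $Z$ is joined to $R'$ by open edges.*

**Proof:** The first claim is immediate. Resample the edges of $F$, which restores the unconditioned law. Let $Z$ be the set of nodes not joined to $R$ after resampling. Let $R'$ consist of $R$ and the endpoints of the edges of $F$ that become open. An open path to $R$ reaches $R'$ before it uses an edge of $F$. □

We regard the resampling as a part of the seed that the predictor ignores.

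## 4 Choice of the trees

For $S\subseteq U$, let $\mu(S)$ be the capacity between $S$ and $V\setminus U$. Call $U$ *linked* if
$$c(S,U\setminus S)\ge\tfrac16\min\{\mu(S),\mu(U\setminus S)\}\quad\text{for all }S\subseteq U.$$
Contracting such sets until every set of small boundary is small is an idea of Chuzhoy [8]. We need a recursive, weighted form of it.

**Lemma 5** *In time $2^{\mathcal O(B)}n^{\mathcal O(1)}$ one can build a hierarchy of sets, called cells, with $V$ at the top and singletons at the bottom, such that:*

*(a) Every cell $U$ other than $V$ and the singletons is linked and has $c(\partial U)\le B$.*

*(b) Every non-singleton cell $U$ is partitioned by its children, one of which is a singleton $\{r_U\}$. Form $G_U$ by contracting each child and merging $V\setminus U$ with $r_U$ into a root. Then every set $S$ of non-root vertices of $G_U$ satisfies*
$$c(\partial S)\ge\min\{B,(|S|/4)^{1/3}\}.\tag{4}$$

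**Proof:** We first show how to partition a set $X\subsetneq V$ with $c(\partial X)=b\le B$ into at most $b^2$ linked sets, each with boundary at most $b$.

Suppose $S\subseteq X$ violates linkedness, with $\mu(S)\le\mu(X\setminus S)$. By (3), some spine has fewer than $5\mu(S)$ changes of membership in $S$. Restrict it to $X$ and cut it greedily into at most $40b+1$ intervals, each a singleton or of $\mu$-mass at most $1/20$. The intervals meeting both $S$ and $X\setminus S$ have total mass at most $\mu(S)/4$.

For every spine, try all ways of marking the intervals as inside, outside or mixed. For each marking, compute a minimum cut in the subgraph induced by $X$ between the inside and outside intervals. The correct marking gives a cut of capacity $x<\mu(S)/6$ whose sides have masses $\mu_1,\mu_2\ge3\mu(S)/4$.

So either we find a cut with $x\le\min\{\mu_1,\mu_2\}/4$, or $X$ is linked. In the first case the sides have boundaries $\mu_i+x$, and
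$$(\mu_1+x)^2+(\mu_2+x)^2\le(\mu_1+\mu_2)^2.$$
Recurse on the sides. Every boundary is at least 1, so at most $b^2$ sets result.

To construct the children of $U$, pick $r_U$ and start with singletons. For every interval avoiding the root in every spine of the current $G_U$, compute a set $S$ of minimum boundary that contains the interval and avoids the root. If $c(\partial S)\le B$ and $|S|>c(\partial S)^2$, repartition the union of $S$ as above and restart the search. Each such step reduces the number of children.

At termination, let $S$ avoid the root and have boundary $b\le B$. By (3) it is a union of at most $4b$ intervals of some spine. Each has at most $b^2$ vertices, since otherwise another step would be possible. Hence $|S|\le4b^3$. □

A *priced tree* is a tree on the vertices of $G_U$, rooted at its root, whose edges may be arbitrary pairs. Each tree edge $f$ has a number $\eta_f>0$, and these sum to at most $0.01$ on every path to the root. The *price* of $f$ is $d+\ln(1/\eta_f)$.

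The next lemma is a prediction counterpart of the fact that isoperimetry implies percolation [11]. The passage from lengths to capacities follows Räcke [17].

**Lemma 6** *In polynomial time, with exponentially small failure probability, one can compute a distribution on polynomially many priced trees with the following property. For every assignment $g$ on $G_U$, the $\phi$-edges of the tree have expected total price $\mathcal O(d\,c(g))$.*

**Proof:** Give the edges of $G_U$ arbitrary lengths $\delta_e\ge0$. Let $\operatorname{dist}$ be the shortest-path distance, and put $\Lambda=\sum_ec_e\delta_e$. It suffices to find a priced tree with
$$\sum_{f=(u,v)}\operatorname{price}(f)\operatorname{dist}(u,v)=\mathcal O(d\Lambda).\tag{5}$$

To see this, route each tree edge along a shortest path, and let $\ell_e$ be the total price routed through $e$. Then (5) reads $\langle\ell,\delta\rangle\le\mathcal O(d)\langle c,\delta\rangle$. Given such an oracle for every $\delta\ge0$, fractional packing [17, 18] uses polynomially many calls to find a distribution with $\mathbb E\ell_e\le\mathcal O(d)c_e$ for all $e$. The route of every $\phi$-edge of the tree contains a $\phi$-edge of $G_U$, which gives the lemma.

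*Radii.* Let $r_j(v)$ be the least radius at which the closed ball around $v$ contains the root or at least $8^j$ vertices. Put $S_j=\sum_vr_j(v)$ and $b_j=\min\{B,2^j\}$. We claim that
$$S_j\le16\cdot8^j\Lambda/b_j.\tag{6}$$

View each edge as a segment of length $\delta_e$ and density $c_e$. For $r_{j-1}(v)\le t<r_j(v)/2$, the ball of radius $t$ has boundary at least $b_j/4$ by (4). So the open ball of radius $r_j(v)/2$ has mass at least $(b_j/4)(r_j(v)/2-r_{j-1}(v))$.

A point lies in at most $8^j$ of these open balls. Indeed, if $v$ is the centre farthest from that point, all the other centres are at distance less than $r_j(v)$ from $v$. Summing over $v$ gives $S_j\le2S_{j-1}+8\cdot8^j\Lambda/b_j$. Since $S_0=0$ and $b_j\le2b_{j-1}$, (6) follows by induction.

*Lower levels.* Give the non-root vertices independent levels with $\Pr(\text{level}\ge i)=8^{-i}$, and give the root level $\infty$. Let $I=\lceil\log_2B\rceil$. Join each vertex of level $i<I$ to its nearest vertex of higher level, with $\eta=2^{-i}/400$.

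Given that $v$ has level $i$, its edge is longer than $r_{j-1}(v)$ with probability at most $\exp(1-8^{j-i-2})$. By (6), the level-$i$ edges have expected total length at most
$$8^{-i}\sum_{j>i}\exp(1-8^{j-i-2})\,S_j=\mathcal O(2^{-i}\Lambda).$$
Their price is $\mathcal O(d+i)$, so all these levels contribute $\mathcal O(d\Lambda)$ to (5).

*Top level.* Join the set $Q$ of remaining vertices by a minimum spanning tree for $\operatorname{dist}$, with $\eta=1/(200n)$. Every path to the root now has $\sum\eta_f\le0.01$.

For $t>0$, connect the vertices of $Q$ that are at distance at most $t$. The length of the spanning tree is the integral over $t$ of the number of components $C$ that miss the root. Components in which every $u$ has $2r_{I+1}(u)>t$ contribute at most $2\sum_{u\in Q}r_{I+1}(u)$. This has expectation $\mathcal O(\Lambda/B)$ by (6).

For any other component, let $N_C$ be the set of vertices within distance $t/2$ of $C$. It misses the root and has at least $8B^3$ vertices, so $c(\partial N_C)\ge B$. These sets are disjoint. If $e=(u,v)$ has $u\in N_C$ and $v\notin N_C$, then
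$$2\operatorname{dist}(u,Q)\le t<\operatorname{dist}(u,Q)+\delta_e+\operatorname{dist}(v,Q).$$
The two orientations of $e$ allow ranges of $t$ of total length $2\delta_e$. So these components contribute at most $2\Lambda/B$.

The top edges have price $\mathcal O(L)=\mathcal O(dB)$. Hence (5) holds in expectation, and the best of polynomially many trials satisfies it. □

## 5 Prediction on the whole graph

We now finish the proof of Theorem 2. The pool contains two kinds of predictors. Both are built by Lemma 3 and converted by Lemma 2 with $b_0=\mathcal O(L)$.

A *ring* has domain $W=U\setminus U'$, where $U$ is a cell and $U'$ is a descendant cell or is empty. Its order is the restriction of a spine of $G$. Its blocks are the intersections of $W$ with the open clusters of one percolation.

A *strip* is specified by a non-singleton cell $U$, a tree $T$ from Lemma 6 for $G_U$, a spine $\sigma$ of $G$, and an interval $J$ of children of $U$ in the depth-first order of $T$. Here the root stands for $\{r_U\}$. The domain is the union of $J$, ordered by $J$ and then by $\sigma$ within each child. The blocks are formed as follows.

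1. Delete each edge $f$ of $T$ independently with probability $\eta_f$.
2. Run an independent percolation for each child. Call a node of the child *attached* if its open cluster leaves the child.
3. For each component of the pruned tree, put the attached nodes of its children in one block. Group the other nodes of each child by open clusters.

The pool of all rings and strips has polynomial size and running time, because $L\le2\ln n$. A union bound gives the stated success probability.

For the analysis, define the *mass*
$$a(W)=d\,c(\phi\text{-edges of }h\text{ inside }W)+|R\cap W|.$$
It is superadditive on disjoint sets. A cell is *heavy* if its mass exceeds $L$, and *light* otherwise. Singletons are light.

**Good rings.** Suppose $a(W)\le L$ and $c(\partial W)\le2B$. Let $F$ consist of $\partial W$ and the $\phi$-edges inside $W$, so that $d\,c(F)\le3L$. Let $\mathcal G$ be the event that $F$ is closed. Then $h$ is constant on blocks. By Lemma 4, an expected $\mathcal O(L)$ blocks meet $W\setminus Z$.

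Apply (3) to the assignment equal to $h$ on $W$ and to a new value elsewhere. Some spine has at most $1+4c(F)$ runs on $W$, and the ring using that spine is $\mathcal O(L)$-good.

**Good strips.** Let $U$ be heavy, and let $X$ be a light child. Among the sets of equal $h$-value in $X$, choose one of largest $\mu$-mass, and call its value $g_X$. By linkedness, the other sets have total $\mu$-mass at most 12 times the capacity of the $\phi$-edges inside $X$. Let $h^X$ equal $h$ on $X$ and $g_X$ elsewhere. Then
$$d\,c(h^X)\le13\,a(X).\tag{7}$$

Define $g$ on $G_U$ as $g_X$ on light children, and as $h_{r_U}$ on heavy children and the root. Let $U$ have $\nu(U)$ heavy children, and put
$$\Delta(U)=a(U)-\sum_{\text{heavy children }X}a(X).$$
A $\phi$-edge of $g$ either touches a heavy child or $V\setminus U$, or joins two light children. In the latter case it is a $\phi$-edge of $h$, or of $h^X$ for one of the two. Therefore
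$$d\,c(g)\le L(1+\nu(U))+13\Delta(U).\tag{8}$$

Given $T$ and $\sigma$, charge each light child $X$ the cost $a(X)+d\,s(X)$, where $s(X)$ counts the changes of $h^X$ along $\sigma$. Charge each pair of consecutive children the total price of the $\phi$-edges of $g$ on the tree path between them. By (3), (7), (8) and Lemma 6, some choice of $T$ and $\sigma$ has total cost
$$\mathcal O\big(\Delta(U)+L(1+\nu(U))\big).\tag{9}$$

We claim that the strip is $\mathcal O(L)$-good if $J$ consists of light children and costs at most $L$, counting its children and its consecutive pairs.

Let $F_T$ be the set of $\phi$-edges in the subtree of $T$ spanned by $J$. Their total price is at most $L$. Let $\mathcal G$ be the event that all of $F_T$ is deleted and that, for each $X\in J$, the percolation for $X$ closes the $\phi$-edges of $h^X$. By (7), $\Pr(\mathcal G)\ge e^{-13L}$. On $\mathcal G$, the attached nodes of $X$ have value $g_X$, and $h$ is constant on blocks.

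Put into $Z$ the part inside $X$ of the set given by Lemma 4, for each $X\in J$. Also put in every child whose path to the root has a deleted edge outside $F_T$. Then $\Pr(v\in Z\mid\mathcal G)\le0.02$.

For any other child, the top of its component is the root or the lower end of an edge of $F_T$. So at most $1+|F_T|$ blocks of attached nodes meet $W\setminus Z$. By Lemma 4 and (7), an expected $\mathcal O(L)$ other blocks do.

Finally, if we append the value $g_X$ at both ends of a child $X$, it has at most $3s(X)$ changes. Each change of $g$ between consecutive children costs at least $d$. So there are $\mathcal O(L/d)$ runs, and Lemma 3 proves the claim.

**The cover.** If $V$ is light, one good ring covers it. Otherwise the heavy cells form a subtree of the hierarchy. It has at most $a(V)/L$ leaves, and the numbers $\Delta(U)\ge0$ sum to $a(V)$ over it. Call a heavy cell *special* if $\nu(U)\ne1$ or $\Delta(U)>L$. Then
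$$\sum_{U\text{ special}}(1+\nu(U))=\mathcal O(a(V)/L).$$

The other heavy cells form vertical paths, each ending just above a different special cell. Cut them greedily into $\mathcal O(a(V)/L)$ segments with $\sum\Delta\le L$. Suppose a segment starts at $U$, and let $U'$ be the heavy child of its last cell. Then $U\setminus U'$ has mass at most $L$ and boundary at most $2B$, so a good ring covers it.

For a special $U$, choose $T$ and $\sigma$ satisfying (9). Set aside the heavy children and the light children that cost more than $L$. The latter are not singletons, so each is covered by a good ring. Cut the remaining sequence greedily into intervals of cost at most $L$. By (9), this covers the light children of $U$ with $\mathcal O(1+\nu(U)+\Delta(U)/L)$ good rings and strips.

Every node lies in a light child of a heavy cell. So $V$ is covered by $\mathcal O(1+a(V)/L)$ predictors that are $\mathcal O(L)$-good. Lemmas 1 and 2 bound the mistakes by $\mathcal O(L+a(V))$. Since $a(V)=d\,c(h)+\rho(\beta)$, Theorem 2 follows from (2). □

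## 6 Lower bounds

The converse in Theorem 1 is direct. Take a partition attaining $k(K)$ and force $d$ mistakes at one node of each part, one part after another. This gives $M_H(K)\ge d\,k(K)$, and in particular $M(K)\ge k(K)$. Since $d\ge1$, two functions of $H$ disagree on some instance. Presenting only that instance gives $M_H(K)\ge M(K)$.

The substantial lower bound says that the percolation term is also unavoidable.

**Theorem 3** *There is a universal constant $C$ such that, for every $K>0$ and $L=\lceil M(K)+\ln n\rceil$, we have $\rho(CL/K)\le CL$.*

**Proof:** *Step 1.* We show that some deterministic learner makes $\mathcal O(L+L\Phi(y)/K)$ mistakes on every binary labelling $y$, however large its cutsize.

Run Sections 4 and 5 with $d=1$, $B=L$, $\beta=14L/K$ and $R=\emptyset$. The upper bound on $L$ was used there only for running time, and the defining property of $R$ only through Lemma 4. By (1) and (2), $a(V)\le\beta\Phi(y)+L$. We keep the cover and replace percolation by optimal learners.

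On a ring $W$ of the cover, the set of nodes of $W$ labelled $+1$ has boundary capacity at most $3L\le\beta K$. So an optimal learner for budget $K$ makes at most $L$ mistakes there.

For a cell $X$, consider the targets $Y\subseteq X$ with $\beta w(\partial Y)\le13L$. Let $\xi(X)\ge0$ be the least number such that some learner on $X$ makes at most $\xi(X)+\beta w(\partial Y)$ mistakes on each of them. We claim that
$$\sum_j\xi(X_j)\le L\quad\text{for disjoint cells }X_1,X_2,\dots\tag{10}$$

Play on the cells in turn against an optimal learner for budget $K$. On $X_j$, force at least $\xi(X_j)+\beta w(\partial Y_j)$ mistakes with some target $Y_j$. If the earlier cells produced at most $L$ mistakes, then
$$\beta w\big(\partial(Y_1\cup\dots\cup Y_j)\big)\le L+13L=\beta K.$$
So the play is still legal, and the total is still at most $M(K)\le L$. Induction gives (10).

On a strip, run in each child $X$ the learner attaining $\xi(X)$. Its target is $Y=\{v\in X:y_v\ne g_X\}$, which is legal by (7). Prune $T$ as before and store one sign per component. Predict the stored sign, negated if the child's learner says that the node is in $Y$.

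On a mistake, exactly one of these two factors is wrong, and the advice says which to update. Keep the parts of $\mathcal G$ and $Z$ that concern $T$. Outside $Z$, at most $1+|F_T|$ signs are ever corrected. So the strip is $\mathcal O(L+\sum_{X\in J}\xi(X))$-good. The children in the cover are disjoint, so (10) and Lemmas 1 and 2, with $b_0$ large enough, complete Step 1.

*Step 2.* We show that if a learner makes at most $D+\beta\Phi(y)/400$ mistakes on every $y$, for some $\beta>0$, then $\rho(\beta)\le400D$. Together with Step 1 this proves the theorem.

Draw $\sigma\in\{\pm1\}^V$ from the Ising measure $\Pr(\sigma)\propto e^{-\beta\Phi(\sigma)}$. For any set $S$ and any values of $\sigma$ on $S$,
$$\big|\mathbb E[\sigma_v\mid\sigma_S]\big|\le\Pr(v\text{ is joined to }S\text{ in percolation with parameter }\beta).$$
This standard inequality follows from monotonicity in the boundary condition, the Edwards–Sokal coupling, and the domination of the random-cluster measure by independent percolation [10].

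Repeatedly present a node whose conditional mean, given the labels revealed so far, is less than $0.99$ in absolute value. Stop when none remains. The number $T$ of rounds is always at least $\rho(\beta)$, and the learner errs in each round with conditional probability at least $1/200$.

Let $\tau$ be the transcript, and let $y$ be the vector of signs of the final conditional means. Since $y$ agrees with the revealed labels,
$$\mathbb ET/200\le D+\beta\,\mathbb E\Phi(y)/400.\tag{11}$$

Fix $\tau$, and write $\sigma y$ for the coordinatewise product. The map $\sigma\mapsto\sigma y$ is a bijection, so $\mathbb E\,e^{\beta(\Phi(\sigma)-\Phi(\sigma y))}=1$ for this fixed $y$. Given $\tau$, each $\phi$-edge of $y$ is a $\phi$-edge of $\sigma$ with probability at least $0.99$. Hence
$$\mathbb E[\Phi(\sigma)-\Phi(\sigma y)\mid\tau]\ge0.98\,\Phi(y),$$
and Jensen's inequality gives $\Pr(\tau)\,e^{0.98\beta\Phi(y)}\le1$.

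So $0.98\beta\,\mathbb E\Phi(y)$ is at most the entropy of $\tau$. Transcripts form a binary prefix code, so this entropy is at most $(\ln2)\,\mathbb ET$. Thus $\beta\,\mathbb E\Phi(y)\le\mathbb ET$, and (11) yields $\rho(\beta)\le\mathbb ET\le400D$. □

**Proof of Theorem 1:** If $K=0$, replace it by half the smallest edge weight, which changes neither $k(K)$ nor $M(K)$. Put $P=C\lceil M(K)+\ln n\rceil+d\,k(K)$. For $\beta\in[P/K,2P/K]$, Theorem 3 and (1) show that the bound of Theorem 2 is $\mathcal O(P)$.

Now $K\in[w_e/2,\,n^2w_e]$ for some edge $e$, and $1\le P=\mathcal O(nd)$. So such a $\beta$ occurs among the numbers $2^j/w_e$ with $e\in E$ and $|j|=\mathcal O(\ln(nd))$. Merge the pools for all these values. Then $\ln N=\mathcal O(\max\{d,\ln n\})$, which is all that the applications of Lemma 1 require. □

No choice of graph kernel lets the Perceptron match Theorem 1. Take any kernel of the form $\mathcal K(i,j)\langle x,x'\rangle$, as in [4], and let $d=\lfloor1/\gamma^2\rfloor$. On orthonormal instances $e_1,\dots,e_d$, the Perceptron acts as $d$ independent copies of one binary learner. Some labelling $y$ with $\Phi(y)\le K$ forces that learner to make $M(K)$ mistakes. Setting $u_i=\gamma y_i(e_1+\dots+e_d)$ forces $d\,M(K)$ mistakes. On an unweighted line with $1\le K\le\sqrt n$, this is of order $K(\ln n)/\gamma^2$, against $K/\gamma^2+K\ln n$ in Theorem 1.

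Some constant-factor loss is also necessary, unless $\mathrm{NP}=\mathrm{RP}$. For some $\varepsilon>0$, approximating the maximum cut $K^*$ of a cubic graph within a factor $1-\varepsilon$ is NP-hard [1]. Let $K=\lfloor(1-\varepsilon)K^*\rfloor$. Since $K^*\ge3n/4$, every labelling of cutsize at most $K$ differs from a maximum cut $y^*$ on at least $\varepsilon n/4$ nodes. Predicting $-y^*$ shows that $M(K)\le(1-\varepsilon/4)n$. But if an efficient learner guarantees fewer than $n$ mistakes, contradicting it at every node produces a cut larger than $K$. Trying all $K$ would then approximate $K^*$.

Our running time is a polynomial of large degree, and the analysis assumes noise-free labels. Finding a practical algorithm, and treating weight vectors that vary gradually along the edges, are natural next steps.
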